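\documentclass[11pt]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage[margin=1.1in]{geometry}
\usepackage[hidelinks]{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\II}{\mathrm{II}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Ric}{Ric}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title[On the Least Extrinsic Curvature of Complete Statistical Models]
{On the Least Extrinsic Curvature of Complete Statistical Models in High
Dimension: an Approach via Mean Curvature Flow}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass[2020]{Primary 62B11; Secondary 53B12, 53C42, 53E10}
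\keywords{information geometry, Hellinger immersion, second fundamental form,
mean curvature flow, high dimensional models}

\begin{document}

\begin{abstract}
Taking square roots of densities immerses a regular statistical model of
dimension $d$ in the unit sphere of $L^2(\mu)$. Amir and Ghosh use a Gram
contraction $S^\sharp$ of the second fundamental form of this immersion in their
covariance correction. They show that $S^\sharp$ is positive semidefinite and
that its trace $\kappa^2$ is at least $d/16$. We determine how far these bounds
can be improved in high dimension by using the fact that square roots are
nonnegative.

We prove that every model with a complete Fisher metric satisfies
$\sup\kappa^2\geq(\frac1{12}-o(1))\,d\log d$, and we construct compact models with
$\sup\kappa^2=(\frac18+o(1))\,d\log d$. The order $d\log d$ is therefore optimal.
The lower bound holds with the optimal constant $\frac18$ if the eigenvalues of
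$S^\sharp$ are uniformly $o(\sup\kappa^2)$. The proof moves the immersion by mean
curvature flow. The logarithm disappears if the supremum is replaced by the mean
under the Jeffreys prior.

For models that need not be complete, we find the exact asymptotics of the least
possible bound on the eigenvalues of $S^\sharp$ over a compact Fisher ball of
radius $b\sqrt{2/\log d}$, for each fixed positive $b\neq1$. It tends to
$\frac1{16}$ if $b<1$. If $b>1$ it is asymptotic to an explicit positive multiple
of $\log d$, and the multiple is $\frac18$ for $b\geq\pi/2$.
\end{abstract}

\maketitle
\tableofcontents

\section*{Notation}

\begin{center}
\small
\begin{tabular}{@{}ll@{}}
\toprule
\textbf{Notation} & \textbf{Meaning}\\
\midrule
$\Theta$, $d$, $\Psi$ & Parameter manifold, its dimension, and the map
  $\theta\mapsto\sqrt{p_\theta}$\\
$\|\cdot\|$ & Norm of the ambient Hilbert or Euclidean space\\
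$g$, $\hat g=g/4$ & Fisher metric and metric induced by $\Psi$\\
$\II$ or $A$, $H$ & Second fundamental form and its trace for the induced metric\\
$S^\sharp_{ij}$ & Gram contraction $g^{k\ell}\langle\II_{ik},\II_{j\ell}\rangle$\\
$\kappa^2$, $\Lambda$ & Trace and largest eigenvalue of $g^{-1}S^\sharp$\\
$|A|$, $|A|_*$ & The two norms in \eqref{eq:norms}\\
$\phi$, $\gamma_m$ & Standard normal density on $\R$ and standard normal law on $\R^m$\\
$y_+$, $y_-$ & $\max(y,0)$ and $\max(-y,0)$\\
$o(1)$ & A quantity that tends to zero as $d\to\infty$\\
\bottomrule
\end{tabular}
\end{center}

\section{Introduction}

Consider probability densities $p_\theta$ with respect to a measure $\mu$,
indexed by a manifold $\Theta$ of dimension $d$, with positive definite Fisher
information $g$. The map $\Psi(\theta)=\sqrt{p_\theta}$ is an immersion into
$L^2(\mu)$, and its second fundamental form $\II$ defines
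\[
S^\sharp_{ij}=g^{k\ell}\langle\II_{ik},\II_{j\ell}\rangle,
\qquad
\kappa^2=g^{ij}S^\sharp_{ij}.
\]
The tensor $S^\sharp$ is the extrinsic term in the decomposition
$P=\frac12R^\sharp+S^\sharp+D$ of the covariance correction of Amir and Ghosh
\cite{AG}. They prove that $S^\sharp\succeq0$ and that
\begin{equation}\label{eq:AG}
\kappa^2\geq d/16.
\end{equation}
The bound \eqref{eq:AG} is the contribution of the unit sphere, and the
multinomial family attains it. That family is very small in its own metric, since
every parameter lies within Fisher distance $2/\sqrt d$ of the boundary. The
normal location family has a complete Fisher metric, but it has
$\kappa^2=d(d+2)/16$. We ask how small the curvature can be for a model that is
complete, or that contains a compact Fisher ball of a given radius.

Great spheres are complete and attain \eqref{eq:AG}, so any improvement has to
come from the constraint $\Psi\geq0$. Theorem~\ref{thm:main} shows that this
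constraint costs a logarithmic factor,
\[
\Bigl(\frac1{12}-o(1)\Bigr)d\log d
\;\leq\;
\inf_{\text{complete models}}\ \sup_{\theta}\kappa^2(\theta)
\;\leq\;
\Bigl(\frac18+o(1)\Bigr)d\log d .
\]
The sample space and the topology of $\Theta$ are arbitrary. Let $\Lambda$ be the
largest eigenvalue of $g^{-1}S^\sharp$. Among sequences of complete models with
$\sup\Lambda=o(\sup\kappa^2)$, we show that the optimal constant is $\frac18$.
We do not determine the constant without this condition. The supremum cannot be
replaced by an average, because Proposition~\ref{prop:mean} gives compact models
on which the Jeffreys mean of $\kappa^2$ is $O(d)$.

For $\Lambda$ we obtain the exact constant under a local hypothesis.
Theorem~\ref{thm:local} shows that the infimum of $\sup\Lambda$ over all compact
Fisher balls of radius $b\sqrt{2/\log d}$, in all models, is
\[
\frac1{16}+o(1)\quad\text{if }0<b<1,
\qquad
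\Bigl(\frac{k(b)^2}{8}+o(1)\Bigr)\log d\quad\text{if }b>1,
\]
where $k(b)$ is the positive solution of $k=\sin(\min\{bk,\pi/2\})$.

Both lower bounds come from a Gaussian tail. A curvature bound produces a Gaussian
vector with $d$ directions and total standard deviation $r$ that nearly stays in
the cone of nonnegative functions. Its negative part has mean square about $1/d$
at most. If the center has norm about one, this mean square is also roughly at
least $e^{-1/(2r^2)}$, so $r$ cannot much exceed $1/\sqrt{2\log d}$. A bound on
$\Lambda$ makes the model a graph over a tangent ball, and the Gaussian vector can
be read off from the graph. A bound on $\kappa^2$ allows single directions to bend
$\sqrt d$ times faster, so no graph of the required size is available. In that
case we obtain the Gaussian vector from mean curvature flow.

\subsection{Relation to previous work}

Efron \cite{Efron} introduced an extrinsic curvature that measures the departure
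of a model from an exponential family. It differs from the curvature of the
Hellinger immersion, which Krishnan \cite{K1,K2} uses in variance bounds and Amir
and Ghosh \cite{AG} use in covariance asymptotics. Cort\'es Oyarce and Petrache
\cite{CP} give sharp bounds for the intrinsic curvature of exponential families in
terms of skewness. We know of no earlier lower bound for $\sup\kappa^2$ that holds
for all complete models and grows faster than $d$.

The closest geometric results concern closed submanifolds of a Euclidean unit
ball. Their mean curvature vector has average length at least $d$
\cite[Theorem~28.2.5]{BZ}, which gives the order of \eqref{eq:AG}. Gromov
\cite{Gromov} began the study of the least normal curvature of such immersions.
Petrunin \cite{P1,P2} and Chodosh and Li \cite{CL} obtained sharp bounds under
topological conditions, and Raffaelli \cite{Raf} treats other ambient domains.
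Normal curvature does not detect our effect, since it equals $\sqrt3$ for the
normal location family in every dimension. The Gauss equation gives
$\kappa^2\geq d^2/16$ wherever the scalar curvature is nonpositive, so the
difficult models are those with positive scalar curvature.

We use the theory of mean curvature flow in arbitrary codimension \cite{AB,Baker}
and the matrix inequality of Li and Li \cite{LL}. Their combination is standard,
as in \cite{STW}. Applying the heat operator to a Gaussian function of a solution
and its gradient is in the spirit of Bakry and Ledoux \cite{BL}. The dilation in
the appendix is an extrinsic analogue of a conformal device that Hochard
\cite{Hochard} used for Ricci flow. Our extremal compact models have the form of
the hidden direction distributions of \cite{DKS}.

\subsection{Organization of the article}

Section~\ref{sec:setting} fixes the setting. Section~\ref{sec:flow} proves the
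curvature bound for closed submanifolds of a Euclidean orthant, and
Section~\ref{sec:examples} constructs the examples. The main theorem follows in
Section~\ref{sec:main}. Section~\ref{sec:local} treats Fisher balls, and
Section~\ref{sec:conclusion} relates small curvature to the tensor $P$.
The appendix reduces complete models to closed submanifolds.

\section{The Hellinger Immersion and Its Curvature}\label{sec:setting}

\subsection{Models and normalization}

\begin{definition}[Model]
A model of dimension $d$ is a family of probability densities $p_\theta$, indexed
by a connected smooth $d$-manifold $\Theta$ without boundary, such that
$\Psi\colon\Theta\to L^2(\mu)$ is an immersion of class $C^3$. It is complete if
its Fisher metric is complete.
\end{definition}

Each component of the regular locus of a family as in \cite[Section~2]{AG} is a
model. A compact manifold without boundary is called closed.

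For a symmetric bilinear form $B$ on a Euclidean space, with values in a Hilbert
space, put
\begin{equation}\label{eq:norms}
|B|^2=\sum_{i,j}\|B(e_i,e_j)\|^2,
\qquad
|B|_*^2=\max_{|v|=1}\sum_j\|B(v,e_j)\|^2,
\end{equation}
where $e_1,\ldots,e_d$ is an orthonormal basis. Then
$|B|_*\leq|B|\leq\sqrt d\,|B|_*$. We write $A$ for the second fundamental form of
an immersion and always measure it in the induced metric. For $\Psi$ this metric
is $\hat g=g/4$, so
\begin{equation}\label{eq:dictionary}
|A|^2=16\kappa^2,\qquad |A|_*^2=16\Lambda,\qquad
d/16\leq\kappa^2\leq d\Lambda .
\end{equation}
Fisher distances are twice the distances for $\hat g$.

\subsection{Two elementary estimates}

\begin{lemma}[Comparison with a Hessian]\label{lem:compare}
Let $X$ be a $C^2$ immersion of a Riemannian manifold $(M,g_0)$ into a Hilbert
space. At a point where $\|dX(v)\|\geq\alpha|v|$ for all $v$, with $\alpha>0$,
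\[
|A|\leq\alpha^{-2}|\nabla^2X|,\qquad |A|_*\leq\alpha^{-2}|\nabla^2X|_* ,
\]
where the Hessian and its norms are taken for $g_0$.
\end{lemma}

\begin{proof}
The form $A$ is the normal projection of $\nabla^2X$. Neither norm increases under
this projection or when the metric is enlarged, and the induced metric is at least
$\alpha^2g_0$.
\end{proof}

\begin{lemma}[Negative part of a random perturbation]\label{lem:negative}
Let $\xi$ be a symmetric real random variable with finite variance, and put
$m(a)=\E(\xi-a)_+^2$. If $u,w\in L^2(\mu)$, $w\geq0$ and $\|w\|\geq r>0$, then
\[
\int\E\,(u+w\xi)_-^2\,d\mu\geq r^2\,m(\|u\|/r).
\]
If $a\geq0$ and $\xi$ has density at least $c\,\phi$ on $[a,a+1]$, then
$m(a)\geq c\,\phi(a+1)/3$.
\end{lemma}

\begin{proof}
For $y>0$ we have $0\leq yw\leq(u-yw)_-+|u|$. Hence
$\|(u-yw)_-\|\geq(yr-\|u\|)_+$. Square this and integrate against the law of
$-\xi$. The second claim follows by restricting the integral that defines $m(a)$
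to $[a,a+1]$.
\end{proof}

\section{Mean Curvature Flow in an Orthant}\label{sec:flow}

\subsection{Standard facts}

Let $X_0\colon M\to\R^N$ be a smooth immersion of a closed $d$-manifold. Mean
curvature flow is the equation $\partial_tX=H=\Delta X$, where $\Delta$ is the
Laplacian of the metric $g_t$ induced by $X_t$. We use the following facts from
\cite{AB,Baker}. There is a smooth solution starting from $X_0$, and it continues
for as long as $|A|$ stays bounded. Let $A_\alpha$ be the symmetric matrices that
represent $A$ in orthonormal tangent and normal frames, and put
$S=\sum_\alpha A_\alpha^2$. Then
\begin{gather}
\partial_tg_t=-2\langle H,A\rangle=-2(\Ric+S),
\qquad \nabla_tA=\Delta A+\mathcal R,\label{eq:evolution}\\
\mathcal R_\alpha=\sum_\beta\tr(A_\alpha A_\beta)A_\beta+SA_\alpha+A_\alpha S
-2\sum_\beta A_\beta A_\alpha A_\beta ,\label{eq:reaction}
\end{gather}
where $\nabla_t$ is a time derivative compatible with the metrics of the tangent
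and normal bundles. Consequently
\[
(\partial_t-\Delta)|A|^2\leq
2\sum_{\alpha,\beta}\Bigl(\bigl(\tr A_\alpha A_\beta\bigr)^2
+\bigl|[A_\alpha,A_\beta]\bigr|^2\Bigr).
\]
Li and Li \cite{LL} proved that for any finite family of symmetric matrices this
sum is at most $\frac32(\sum_\alpha|A_\alpha|^2)^2$. We also have
$\sum(\tr A_\alpha A_\beta)^2\leq|A|^4$ and
$\sum|[A_\alpha,A_\beta]|^2\leq4\tr S^2\leq4|A|_*^2|A|^2$. Thus
\begin{equation}\label{eq:Abound}
(\partial_t-\Delta)|A|^2\leq\min\bigl\{3|A|^4,\ 2|A|^4+8|A|_*^2|A|^2\bigr\}.
\end{equation}
None of these constants depends on $d$ or $N$.

\subsection{The time of existence}

\begin{lemma}[Time of existence]\label{lem:time}
Let $0<\delta<1$ and suppose that $|A|\leq K$ for $X_0$. Assume either that $c=3$,
or that $c=2$ and $X_0$ satisfies
\begin{equation}\label{eq:spread}
8e^{10/\delta}\max|A|_*^2\leq\delta K^2 .
\end{equation}
Then the flow exists on $[0,T]$, where $T=(1-\delta)/(cK^2)$, and
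\[
T\max_{M\times[0,T]}|A|^2\leq1/\delta,
\qquad
\max_M\|X_T-X_0\|\leq\sqrt d/K .
\]
\end{lemma}

\begin{proof}
For $c=3$, the maximum principle and \eqref{eq:Abound} give
$|A|^2\leq K^2/(1-3K^2t)\leq K^2/\delta$ for $t\leq T$.

For $c=2$ we first estimate $\mathcal R$. The number $|A|_*$ is the operator norm
of $v\mapsto(A_\alpha v)_\alpha$ and of its adjoint
$(v_\alpha)_\alpha\mapsto\sum A_\alpha v_\alpha$. The Gram matrix
$(\tr A_\alpha A_\beta)$ has operator norm at most $|A|^2$, and $S$ has operator
norm $|A|_*^2$. For a unit vector $v$,
\[
\sum_\alpha\Bigl|\sum_\beta A_\beta A_\alpha A_\beta v\Bigr|^2
\leq|A|_*^2\sum_{\alpha,\beta}|A_\alpha A_\beta v|^2\leq|A|_*^6 .
\]
Therefore \eqref{eq:reaction} gives
$|\mathcal R|_*\leq|A|^2|A|_*+4|A|_*^3\leq5|A|^2|A|_*$.

Now $|A|_*$ is the maximum of $\langle A(v,\cdot),\omega\rangle$ over unit vectors
$v$ and unit one-forms $\omega$ with normal values. At a point where $|A|_*$ is
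maximal, extend a maximizing pair by parallel transport along radial geodesics and
in time. The resulting scalar function has a spatial maximum there, so by
\eqref{eq:evolution} its time derivative is at most $|\mathcal R|_*$. As in
Hamilton's maximum principle \cite{Hamilton}, it follows that
\[
\max|A|_*(t)\leq\max|A|_*(0)\,\exp\Bigl(5\int_0^t\max|A|^2\Bigr).
\]
While $t\leq T$ and $|A|^2\leq2K^2/\delta$, the exponential is at most
$e^{5/\delta}$, so $8|A|_*^2\leq\delta K^2$ by \eqref{eq:spread}. Then
$(\partial_t-\Delta)|A|^2\leq2|A|^4+\delta K^2|A|^2$, and comparison gives
\[
|A|^2\leq\frac{K^2}{1-(2+\delta)K^2t}\leq\frac{2K^2}{\delta+\delta^2}
<\frac{2K^2}{\delta}.
\]
By continuity these bounds hold up to time $T$.

In both cases $|A|\leq K(1-c'K^2t)^{-1/2}$ for some $c'\geq2$, so
$\int_0^T\max|A|\,dt\leq1/K$. The last claim follows from $\|H\|\leq\sqrt d\,|A|$.
\end{proof}

\subsection{The tangent Gaussian stays near the orthant}

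The next lemma is the main step. The quantity $Q$ below is the mean squared
distance to the orthant of a Gaussian vector centered at $X_t$, with variance $2t$
in each tangent direction. This vector has total variance $2dt$, while the bound
for $Q$ contains no factor that depends on the dimension.

\begin{lemma}[Tangent Gaussian estimate]\label{lem:Q}
Let $X_t=(u_1,\ldots,u_N)$, $0\leq t\leq T$, be a mean curvature flow of a closed
manifold with $|A|\leq B$ and $X_0(M)\subset(0,\infty)^N$. For a standard normal
variable $\xi$, put
\[
Q=\sum_{i=1}^N\E\bigl(u_i+\sqrt{2t}\,|\nabla u_i|\,\xi\bigr)_-^2 .
\]
Then $Q\leq9B^2t^2$ on $M\times[0,T]$.
\end{lemma}

\begin{proof}
Fix a coordinate $u=u_i$ and let $v=|\nabla u|^2$. Since $\partial_tu=\Delta u$,
the function $u$ stays positive. In Bochner's formula the Ricci term cancels
against the one in \eqref{eq:evolution}, which leaves
\[
(\partial_t-\Delta)v=2S(\nabla u,\nabla u)-2|\nabla^2u|^2\leq2S(\nabla u,\nabla u).
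\]
Let $\Gamma(u,s)=\E(u+\sqrt{2s}\,\xi)_-^2$. This function is smooth for $u>0$ and
$s\geq0$, and it vanishes to infinite order at $s=0$. For $s>0$ put $w=\sqrt{2s}$
and $a=u/w>0$. Differentiation gives
\[
\Gamma_s=\Gamma_{uu}=2\,\mathbb P(\xi>a)\in[0,1],
\qquad
\Gamma_{us}=-\frac{2\phi(a)}{w},
\qquad
\Gamma_{ss}=\frac{a\phi(a)}{s}\geq0 .
\]
Moreover, since $a^2/2-ay\geq-y^2/2$,
\begin{equation}\label{eq:phi}
\frac{\Gamma}{w^2\phi(a)^2}
=\sqrt{2\pi}\int_0^\infty y^2e^{a^2/2-ay-y^2/2}\,dy
\geq\sqrt{2\pi}\int_0^\infty y^2e^{-y^2}\,dy=\frac{\pi}{2\sqrt2}>1 .
\end{equation}

Set $G=\Gamma(u,tv)$. By the chain rule,
\[
(\partial_t-\Delta)G=(\Gamma_s-\Gamma_{uu})v+t\Gamma_s(\partial_t-\Delta)v
-2t\Gamma_{us}\langle\nabla u,\nabla v\rangle-t^2\Gamma_{ss}|\nabla v|^2 .
\]
The first term vanishes and the last is nonpositive. We have
$|\langle\nabla u,\nabla v\rangle|\leq2v|\nabla^2u|$ and $w^2=2tv$, so the third
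term is at most $4w\phi(a)|\nabla^2u|$. With \eqref{eq:phi} this gives
\[
(\partial_t-\Delta)G\leq2tS(\nabla u,\nabla u)+4\sqrt G\,|\nabla^2u| .
\]
The inequality also holds where $tv=0$, because its left side vanishes there.

Now sum over the coordinates. We have $\sum_idu_i\otimes du_i=g_t$ and
$\nabla^2X=A$, so
$\sum_iS(\nabla u_i,\nabla u_i)=\sum_i|\nabla^2u_i|^2=|A|^2$. The Cauchy--Schwarz
inequality yields
\[
(\partial_t-\Delta)Q\leq2tB^2+4B\sqrt Q,\qquad Q|_{t=0}=0 .
\]
Let $\varepsilon>0$. At a first point of contact between $Q$ and
$9B^2(t+\varepsilon)^2$, the left side would be at least $18B^2(t+\varepsilon)$
and the right side at most $14B^2(t+\varepsilon)$. Hence there is no contact, and
we let $\varepsilon\to0$.
\end{proof}

\subsection{Closed submanifolds of the orthant}

\begin{proposition}[Distance from the vertex]\label{prop:orthant}
Let $X_0$ be a smooth immersion of a closed $d$-manifold into $(0,\infty)^N$. Let
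$K$, $\delta$ and $c$ be as in Lemma~\ref{lem:time}, and assume $\delta d\geq34$.
Then at every point
\[
K\,\|X_0\|\geq\sqrt d\,
\Bigl(\sqrt{\tfrac4c(1-\delta)\log(\delta d/34)}-2\Bigr).
\]
\end{proposition}

\begin{proof}
Run the flow up to the time $T$ of Lemma~\ref{lem:time} and fix a point of $M$.
Put $r=\sqrt{2dT}$ and $a=\|X_T\|/r$. Since $\sum_i|\nabla u_i|^2=d$, the vector
$(\sqrt{2T}\,|\nabla u_i|)_i$ has norm $r$. Apply Lemma~\ref{lem:negative} with
counting measure, and then Lemmas~\ref{lem:Q} and \ref{lem:time}. We obtain
\[
2dT\,\frac{\phi(a+1)}3\leq Q|_{t=T}\leq\frac{9T}\delta .
\]
As $27\sqrt{2\pi}/2<34$, this implies $a\geq\sqrt{2\log(\delta d/34)}-1$. The claim
follows from $\|X_0\|\geq ra-\sqrt d/K$ and
$r=\sqrt{2(1-\delta)/c}\,\sqrt d/K\leq\sqrt d/K$.
\end{proof}

\section{Models of Small Curvature}\label{sec:examples}

Let $\mu$ be the sum of $\gamma_m$ and a unit mass at one additional point.
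Identify $(c,z,h)\in\R\times\R^m\times\R$ with the function that equals
$c+\langle z,x\rangle$ at $x\in\R^m$ and equals $h$ at the additional point. This
is a linear isometry into $L^2(\mu)$. Such functions take negative values when
$z\neq0$, but the next lemma removes these values at a negligible cost in
curvature.

Fix $0<\varepsilon<\frac13$. Choose a smooth nondecreasing function $f$ with
$f(y)=\varepsilon/2$ for $y\leq0$ and $f(y)=y$ for $y\geq\varepsilon$.

\begin{lemma}[Truncation of a round sphere]\label{lem:truncate}
Let $\Sigma$ be a connected open subset of a round $d$-sphere of radius
$\rho\geq1/\log d$ that lies in the unit sphere of $\R\times\R^m\times\R$. Suppose
that on $\Sigma$
\[
c\geq1-\varepsilon,\qquad |z|\leq\frac{1-3\varepsilon}{\sqrt{2\log d}} .
\]
Suppose also that $h>0$ on $\Sigma$, or that $h\equiv0$, in which case we delete
the additional point. Let $\Psi(c,z,h)$ be the pair
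$(f(c+\langle z,\cdot\rangle),h)$ divided by its norm in $L^2(\mu)$. For large $d$,
$\Psi$ is the Hellinger immersion of a model with positive densities, the metric
$\hat g$ is within a factor $1+o(1)$ of the round metric, and
\[
|A|_*\leq(1+o(1))/\rho .
\]
The error terms depend only on $d$, $\varepsilon$ and $f$.
\end{lemma}

\begin{proof}
Let $\iota$ be the inclusion of $\Sigma$ in $L^2(\mu)$, and take derivatives for
the round metric. Constants $C$ depend only on $\varepsilon$ and $f$. Put
$Y=c+\langle z,x\rangle$ and $e=f(Y)-Y$, with $e=0$ at the additional point. The
derivatives of $f$ are bounded, so $e$ is a smooth map from $\Sigma$ to $L^2(\mu)$.

Define $\tau>0$ by $1+2\tau=(1-2\varepsilon)^2/(1-3\varepsilon)^2$. The Gaussian
tail bound gives $\gamma_m(Y<\varepsilon)\leq d^{-1-2\tau}$. By H\"older's
inequality, a product $W$ of at most two affine functions of norm at most one in
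$L^2(\gamma_m)$ satisfies
\begin{equation}\label{eq:holder}
\int_{\{Y<\varepsilon\}}W^2\,d\gamma_m\leq Cd^{-1-\tau}.
\end{equation}
For unit tangent vectors $v,w$, the functions $Y$, $\nabla_vY$ and
$\rho\nabla^2Y(v,w)$ are affine and have norm at most one. Pointwise,
\[
|e|+|\nabla_ve|+|\nabla^2e(v,w)|\leq
C\bigl(1+|Y|+|\nabla_vY|+|\nabla_vY\,\nabla_wY|+|\nabla^2Y(v,w)|\bigr)
\mathbf 1_{\{Y<\varepsilon\}} .
\]
By \eqref{eq:holder}, the left side has norm at most $Cd^{-(1+\tau)/2}\log d$.

The map $\Pi(u)=u/\|u\|$ has derivatives up to order three bounded by absolute
constants near the unit sphere. We have $\Psi=\Pi(\iota+e)$, $\iota=\Pi(\iota)$
and $\|\nabla^2\iota(v,w)\|\leq\log d$. The chain rule therefore gives
\[
\|\nabla_v(\Psi-\iota)\|+\|\nabla^2(\Psi-\iota)(v,w)\|
\leq Cd^{-(1+\tau)/2}\log^2d=o(d^{-1/2}).
\]
This proves that $\Psi$ is an immersion and that the metrics are close. Summing
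squares over an orthonormal basis of vectors $w$ gives
$|\nabla^2(\Psi-\iota)|_*=o(1)$. Since $|\nabla^2\iota|_*=1/\rho\geq1$,
Lemma~\ref{lem:compare} finishes the proof.
\end{proof}

In these models the densities, and all parameter derivatives of the densities and
their logarithms, are bounded locally uniformly by polynomials in $|x|$. The
domination assumptions of \cite[Section~2]{AG} thus hold in every chart.

\section{The Least Curvature of a Complete Model}\label{sec:main}

\subsection{Main theorem}

\begin{theorem}[Optimal order of the extrinsic curvature]\label{thm:main}
All suprema below are taken over the parameter manifold.
\begin{enumerate}
\item Every complete model of dimension $d$ satisfies
\[
4\sup\kappa\geq\sqrt d\,
\Bigl(\sqrt{\tfrac43(1-\delta)\log(\delta d/34)}-2\Bigr)
\]
for all $\delta\in(0,1)$ with $\delta d\geq34$. In particular, uniformly over
complete models,
\[
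\sup\kappa^2\geq\bigl(\tfrac1{12}-o(1)\bigr)\,d\log d .
\]
\item Every sequence of complete models with $d\to\infty$, $\sup\kappa^2<\infty$
and $\sup\Lambda=o(\sup\kappa^2)$ satisfies
\[
\sup\kappa^2\geq\bigl(\tfrac18-o(1)\bigr)\,d\log d .
\]
\item There are models with $\Theta=\mathbb S^d$ and positive densities for which
\[
\sup\Lambda=\bigl(\tfrac18+o(1)\bigr)\log d,
\qquad
\sup\kappa^2=\bigl(\tfrac18+o(1)\bigr)\,d\log d .
\]
\end{enumerate}
\end{theorem}

\begin{proof}
For (1) we may assume that $\kappa$ is bounded. Let $\varepsilon>0$. By
\eqref{eq:dictionary} and Lemma~\ref{lem:closing} in the appendix, there is a
smooth immersion of a closed $d$-manifold into some $(0,\infty)^N$ with
\[
|A|\leq K:=4\sup\kappa+\varepsilon,
\qquad
|A|_*\leq4\sup\sqrt\Lambda+\varepsilon,
\]
whose image contains a point of norm at most $1+\varepsilon$. Apply
Proposition~\ref{prop:orthant} at that point with $c=3$ and let $\varepsilon\to0$.
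The choice $\delta=1/\log d$ gives the asymptotic form.

For (2), fix $\delta$. Condition \eqref{eq:spread} holds for all large $d$ and all
$\varepsilon\leq1$, so the same argument applies with $c=2$. It gives
$\liminf\,(\sup\kappa^2)/(d\log d)\geq(1-\delta)/8$, and $\delta$ is arbitrary.

For (3), fix $\varepsilon\in(0,\frac13)$ and put
$\rho=(1-3\varepsilon)/\sqrt{2\log d}$. Apply Lemma~\ref{lem:truncate} with
$m=d+1$ to the sphere
$\{(\sqrt{1-\rho^2},\rho\theta,0)\mid\theta\in\mathbb S^d\}$. The resulting
densities with respect to $\gamma_{d+1}$ are
\[
p_\theta(x)\propto
f\bigl(\sqrt{1-\rho^2}+\rho\langle\theta,x\rangle\bigr)^2,
\]
and they satisfy $16\Lambda\leq(2+o(1))(1-3\varepsilon)^{-2}\log d$. Letting
$\varepsilon$ tend to zero slowly enough with $d$ gives
$\sup\Lambda\leq(\frac18+o(1))\log d$. Since $\kappa^2\geq d/16$, these compact
models satisfy the hypothesis of (2). Part (2) and $\kappa^2\leq d\Lambda$ now give
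both equalities.
\end{proof}

\subsection{The mean under the Jeffreys prior}

On a compact model the Jeffreys prior is the normalized Riemannian volume. The next
result shows that the logarithm in Theorem~\ref{thm:main} cannot be obtained by
averaging against it.

\begin{proposition}[Linear growth in the mean]\label{prop:mean}
There is an absolute constant $C$ such that for every $d\geq2$ some compact model
of dimension $d$ on $d+2$ sample points has Jeffreys mean of $\kappa^2$ at most
$Cd$.
\end{proposition}

\begin{proof}
Let $N=d+2$. On the positive part of $\mathbb S^{N-1}$ put $p_i=x_i^2$ and
$F=-\sum_i\log x_i$. The spherical gradient and Hessian of $F$ satisfy
\[
|\nabla F|^2=\sum_ip_i^{-1}-N^2,
\qquad
\nabla^2F(v,v)=\sum_ip_i^{-1}v_i^2+N|v|^2 .
\]
As a function of $p$ on the simplex, $F$ is proper and strictly convex. Each level
set above the minimum is therefore a compact model of dimension $d$, and on it
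$|A|^2\leq d+|\nabla^2F|^2/|\nabla F|^2$.

Take expectations for the probability density proportional to $e^{-9F}$ on the
positive part of the sphere. Then $p$ is Dirichlet with all parameters equal to
$5$, so $p_i=G_i/\sum_jG_j$ for independent gamma variables $G_i$ of shape $5$. In
particular $\E p_i^{-4}\leq CN^4$, and hence $\E|\nabla^2F|^4\leq CN^6$. Next,
\[
|\nabla F|^2=\binom N2U_N,
\qquad
U_N=\binom N2^{-1}\sum_{i<j}\frac{(G_i-G_j)^2}{G_iG_j}.
\]
The statistic $U_N$ is the average of the statistics $U_4$ formed from all sets of
four indices, so $\E U_N^{-1}\leq\E U_4^{-1}$ by convexity. The last expectation
is finite. Indeed, $U_4$ is at least a constant times the squared distance to the
center of a simplex of dimension three, on which the Dirichlet density is bounded.

Thus $\E|\nabla F|^{-2}\leq CN^{-2}$, and Jensen's inequality gives
$\E|\nabla F|\geq N/C$. By the Cauchy--Schwarz inequality,
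\[
\frac{\E\bigl[|A|^2|\nabla F|\bigr]}{\E|\nabla F|}
\leq d+\frac{(\E|\nabla^2F|^4)^{1/2}(\E|\nabla F|^{-2})^{1/2}}{\E|\nabla F|}
\leq CN .
\]
By the coarea formula, the left side is a weighted average of the volume means of
$|A|^2$ over the level sets. One of these means is at most $CN$.
\end{proof}

\section{Extension to Incomplete Models}\label{sec:local}

\subsection{A local lower bound}

\begin{proposition}[Curvature on a ball]\label{prop:ball}
Fix $\beta_0\in(0,\pi/2)$. In a model of dimension $d$, suppose that the closed
$\hat g$-ball of radius $R$ about $\theta_0$ is compact and that $|A|_*\leq K$ on
it. Then, with $\beta=\min\{KR,\beta_0\}$,
\[
\frac K{\sin\beta}\geq(1-o(1))\sqrt{2\log d},
\]
where the error term depends only on $d$ and $\beta_0$.
\end{proposition}

\begin{proof}
\textit{Step 1 \enspace A graph over the tangent space.}
Let $V=d\Psi(T_{\theta_0}\Theta)$, and let $\pi(\theta)$ be the orthogonal
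projection of $\Psi(\theta)-\Psi(\theta_0)$ on $V$. Consider a unit speed curve
from $\theta_0$ of length $\ell\leq\beta/K$ and a parallel unit field $v$ along it.
The vector $d\Psi(v)$ moves on the unit sphere with speed at most $K$. Hence every
unit tangent vector at the endpoint makes an angle at most $K\ell$ with $V$, and
$\|d\pi(v)\|\geq\cos(K\ell)$ there. In particular $\pi$ is a local diffeomorphism
on the open ball $U$ of radius $\beta/K$.

Put $r=K^{-1}\sin\beta$. For $z\in V$ with $\|z\|<r$, solve
$\theta'(t)=(d\pi)^{-1}z$ with $\theta(0)=\theta_0$. The length $\ell(t)$ of the
solution satisfies $\ell'\cos(K\ell)\leq\|z\|$, so
$\sin(K\ell(t))\leq K\|z\|<\sin\beta$ for $t\leq1$. The solution therefore stays in
a compact subset of $U$ and reaches time one. Its endpoint $\theta_z$ depends
continuously on $z$ and satisfies $\pi(\theta_z)=z$, so it is of class $C^3$ in
$z$. Its differential has norm at most $1/\cos\beta$.

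Let $F(z)=\Psi(\theta_z)$. The projection of $DF$ on $V$ is the identity, and the
values of $D^2F$ are orthogonal to $V$. By the angle bound, the normal component at
$\theta_z$ of a vector $n\perp V$ has norm at least $\|n\|\cos\beta$. The normal
component of $D^2F$ is the pullback of $A$ by $z\mapsto\theta_z$. Consequently
\begin{equation}\label{eq:graph}
|D^2F|\leq\frac{|A|}{\cos^3\beta}\leq\frac{\sqrt d\,K}{\cos^3\beta_0}.
\end{equation}

\textit{Step 2 \enspace Affine approximation.}
Put $s=r/(d+3\sqrt d)^{1/2}$, and let $Z$ have the law $N(0,s^2I)$ on $V$
conditioned on $\|Z\|<r$. The restriction of this Gaussian law to a convex set
satisfies $\operatorname{Var}\varphi(Z)\leq s^2\,\E|\nabla\varphi(Z)|^2$ by the
inequality of Brascamp and Lieb \cite{BrL}. Summing over an orthonormal basis
extends this to maps with values in a Hilbert space.

Let $u=\E F(Z)$ and $J=\E DF(Z)$. Both $F(Z)-u-JZ$ and $DF(Z)-J$ have mean zero.
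Two applications of the inequality, with \eqref{eq:graph} and $s^2K^2\leq1/d$, give
\[
\E\|F(Z)-u-JZ\|^2\leq s^4\,\E|D^2F(Z)|^2\leq s^2\cos^{-6}\beta_0 .
\]
Since $F\geq0$, we conclude that
\begin{equation}\label{eq:affine}
\E\|(u+JZ)_-\|^2\leq s^2\cos^{-6}\beta_0 .
\end{equation}

\textit{Step 3 \enspace The tail.}
Write $(Jz)(x)=\langle j(x),z\rangle$. We have $\|u\|\leq1$, and
$\int|j|^2d\mu\geq d$ because the projection of $J$ on $V$ is the identity. By
rotation invariance, $\langle j(x),Z\rangle$ has the law of $s|j(x)|\xi$, where
$\xi$ is one coordinate of $Z/s$. Lemma~\ref{lem:negative} and \eqref{eq:affine}
give
\[
m(a)\leq\frac1{d\cos^6\beta_0},
\qquad
a=\frac1{s\sqrt d}=\frac K{\sin\beta}\Bigl(1+\frac3{\sqrt d}\Bigr)^{1/2}.
\]
For $y^2\leq\sqrt d$, Chebyshev's inequality shows that the density of $\xi$ at $y$
is at least $\phi(y)\,\mathbb P(\chi^2_{d-1}<d+2\sqrt d)\geq\phi(y)/2$. So either
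$a+1>d^{1/4}$ or $\phi(a+1)\leq6/(d\cos^6\beta_0)$. In both cases
$a\geq(1-o(1))\sqrt{2\log d}$.
\end{proof}

\subsection{The critical radius}

For $b>0$, consider all models of dimension $d$ and all closed Fisher balls of
radius $b\sqrt{2/\log d}$ in them that are compact. Let $\Lambda_d(b)$ be the
infimum of the maximum of $\Lambda$ on such a ball.

The function $k\mapsto k^{-1}\sin(\min\{bk,\pi/2\})$ decreases strictly from $b$ to
$0$ on $(0,\infty)$. For $b>1$, let $k(b)$ be the point where it equals one. Then
$k(b)\leq1$, with equality exactly when $b\geq\pi/2$.

\begin{theorem}[Least curvature on a Fisher ball]\label{thm:local}
For fixed $b$,
\[
\lim_{d\to\infty}\Lambda_d(b)=\frac1{16}\quad\text{if }0<b<1,
\qquad
\lim_{d\to\infty}\frac{\Lambda_d(b)}{\log d}=\frac{k(b)^2}8\quad\text{if }b>1 .
\]
In particular, every complete model satisfies
$\sup\Lambda\geq(\frac18-o(1))\log d$, and the constant $\frac18$ is optimal.
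\end{theorem}

\begin{proof}
The balls in question have $\hat g$-radius $R=b/\sqrt{2\log d}$.

Let $b<1$, and choose $\varepsilon>0$ with $b<1-3\varepsilon$. Apply
Lemma~\ref{lem:truncate} with $m=d$ and $\rho=1$ to the cap
\[
\bigl\{(c,z,0)\mid c^2+|z|^2=1,\ c>0,\ |z|<(1-3\varepsilon)/\sqrt{2\log d}\bigr\}.
\]
Its radius exceeds $R$ by a fixed factor. For large $d$, the closed $\hat g$-ball of
radius $R$ about its center is therefore compact, and $16\Lambda\leq1+o(1)$ on it.
The opposite bound is in \eqref{eq:dictionary}.

Let $b>1$. For the lower bound take any sequence of admissible balls, and write the
maximum of $|A|_*$ on the ball as $K=k_d\sqrt{2\log d}$. Then $KR=bk_d$, and
Proposition~\ref{prop:ball} gives
\[
k_d^{-1}\sin(\min\{bk_d,\beta_0\})\leq1+o(1).
\]
The left side is a decreasing function of $k_d$. If $k_d\leq k<k(b)$ along a
subsequence, we obtain $k^{-1}\sin(\min\{bk,\beta_0\})\leq1$ for every
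$\beta_0<\pi/2$, which contradicts the definition of $k(b)$. Hence
$\liminf k_d\geq k(b)$. The maximum of $\Lambda$ is $K^2/16=\frac18k_d^2\log d$,
so the lower bound follows.

For $b\geq\pi/2$, the models of Theorem~\ref{thm:main}(3) give the upper bound. For
$1<b<\pi/2$, take any $k>k(b)$ with $bk<\pi/2$. Then $\sin(bk)<k$, so there are
$\beta\in(bk,\pi/2)$ and $\varepsilon>0$ with $\sin\beta\leq(1-3\varepsilon)k$.
Apply Lemma~\ref{lem:truncate} with $m=d$ and $\rho=1/(k\sqrt{2\log d})$ to the cap
\[
\bigl\{(\sqrt{1-\rho^2},z,h)\mid |z|^2+h^2=\rho^2,\ h>\rho\cos\beta\bigr\}.
\]
Its radius $\rho\beta$ exceeds $R=\rho bk$ by a fixed factor, and
$\Lambda\leq(\frac18k^2+o(1))\log d$ on it. Now let $k$ decrease to $k(b)$.

The last assertion follows from the case $b=\pi/2$ and
Theorem~\ref{thm:main}(3), since closed balls in a complete model are compact.
\end{proof}

\begin{remark}[Exact and approximate equality]
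Suppose that $\kappa^2=d/16$ on a compact $\hat g$-ball of radius $R<\pi/2$. The
geodesics from its center are then great circles $\psi\cos t+d\Psi(v)\sin t$.
Nonnegativity for all unit $v$ gives $|\nabla\psi(x)|\tan R\leq\psi(x)$ almost
everywhere, and integration of the squares gives $d\tan^2R\leq1$. Equality in
\eqref{eq:AG} is thus limited to Fisher radius $2/\sqrt d$. By
Theorem~\ref{thm:local}, equality up to a factor $1+o(1)$ is possible on the much
larger radius $b\sqrt{2/\log d}$, for every $b<1$.
\end{remark}

\section{Conclusion and Outlook}\label{sec:conclusion}

For complete models, nonnegativity raises the least possible value of
$\sup\kappa^2$ from order $d$ to order $d\log d$, and that of $\sup\Lambda$ from
$\frac1{16}$ to $(\frac18+o(1))\log d$. We leave open whether $\frac1{12}$ can be
replaced by $\frac18$ in Theorem~\ref{thm:main}(1). The factor $\frac32$ between
them is the constant of Li and Li. By Theorem~\ref{thm:main}(2), a sequence of
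models with a constant below $\frac18$ would have to carry a fixed proportion of
$\sup\kappa^2$ in a single direction at some point.

\subsection{Consequences for regularization}

Amir and Ghosh \cite[Section~7.1]{AG} suggest $g^{ij}P_{ij}$ as a regularization
criterion, with $\kappa^2$ as one of its geometric contributions. Let $s$ and $q$
be the score and the covariant Hessian of the log density in a basis orthonormal
for $g$. Put $T_{ijk}=\E[s_is_js_k]$ and $t_i=\sum_kT_{ikk}$. Their formula for $P$
gives
\[
g^{ij}P_{ij}=\E|q+I|^2-\tfrac18|T|^2+\tfrac1{16}|t|^2 .
\]
We use this only as the definition of the criterion, and we do not assert that the
hypotheses of their covariance expansion hold for our examples.

\begin{proposition}[Small curvature forces a large criterion]
Under the assumptions of \cite[Section~2]{AG}, at every regular parameter where
$\E|s|^4$ and $\E|q|^2$ are finite,
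\[
g^{ij}P_{ij}+4\kappa^2\geq\frac{d(d+1)}8 .
\]
Equality holds for the multinomial family at the uniform distribution.
\end{proposition}

\begin{proof}
We use the identities $\E q=-I$, $\E[q_{ij}s_k]=-\frac12T_{ijk}$ and
$\II=\frac12(q+\frac12s\otimes s)\sqrt{p_\theta}$ from \cite[Sections~4 and 5]{AG}.
Write $(Ts)_{ij}=\sum_kT_{ijk}s_k$. The entries of
\[
a=s\otimes s-I-Ts,\qquad e=q+I+\tfrac12Ts
\]
are orthogonal to the constants and to the scores. Hence
\begin{gather*}
g^{ij}P_{ij}=\E|e|^2+\tfrac18|T|^2+\tfrac1{16}|t|^2,
\qquad
4\kappa^2=\tfrac d4+\E\bigl|e+\tfrac12a\bigr|^2,\\
d+|T|^2+\E|a|^2=\E|s|^4\geq d^2 .
\end{gather*}
Since $|e|^2+|e+\frac12a|^2\geq\frac18|a|^2$, the sum in the statement is at least
$\frac d4+\frac18(d^2-d)$. On $d+1$ sample points the constants and the scores span
all functions, so $a=e=0$. At the uniform distribution we also have $|s|^2=d$ and
$t=0$, which gives equality.
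\end{proof}

The models of Theorem~\ref{thm:main}(3) therefore have
$g^{ij}P_{ij}\geq(\frac18-o(1))d^2$, while the much more curved normal location
family has $P=0$. In high dimension the two quantities cannot both be $o(d^2)$.

\section{Appendix}

\subsection{Reduction to a closed submanifold of a Euclidean orthant}

\begin{lemma}[Closing up]\label{lem:closing}
Suppose that a complete model of dimension $d$ has $|A|\leq K$ and
$|A|_*\leq K_*$, and let $\varepsilon>0$. Then there is a smooth immersion of a
closed $d$-manifold into some $(0,\infty)^N$ with $|A|\leq K+\varepsilon$ and
$|A|_*\leq K_*+\varepsilon$, whose image contains a point of norm at most
$1+\varepsilon$.
\end{lemma}

\begin{proof}
Each of the following steps increases the two curvature bounds by an arbitrarily
small amount.

\textit{Step 1 \enspace Smoothing.}
Convolve $\Psi$ with nonnegative kernels in a locally finite family of charts,
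combine the results with a partition of unity, and divide by the norm. This gives a
smooth map into the nonnegative part of the unit sphere. The kernels can be chosen
so that its difference from $\Psi$, with two covariant derivatives, is uniformly as
small as we wish. The new metric is then complete, and Lemma~\ref{lem:compare}
controls the curvature. We may thus assume that $\Psi$ is smooth. If $\Theta$ is
compact, we go to Step~4.

\textit{Step 2 \enspace Dilation at infinity.}
By the Gauss equation, $\hat g$ has bounded sectional curvature. A complete
noncompact manifold with bounded sectional curvature carries a smooth proper
function $w\geq0$ with bounded gradient and Hessian \cite{Tam}. Fix a smooth
function $\chi\colon\R\to[0,1]$ that equals $1$ on $(-\infty,1]$ and $0$ on
$[2,\infty)$. For $L>1+\min w$ and $0<\eta_0<1$, set
\[
\eta=\eta_0+(1-\eta_0)\chi(w/L)^2,\qquad Y=\Psi/\eta .
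\]
Then $|\nabla\eta|+|\nabla^2\eta|+|\nabla\eta|^2/\eta\leq C/L$, where $C$ does not
depend on $L$ or $\eta_0$. Since $\Psi$ is orthogonal to $d\Psi(v)$, we have
$\|dY(v)\|\geq|v|/\eta$. Also
\[
\eta^2\nabla^2Y=\eta A-d\eta\otimes d\Psi-d\Psi\otimes d\eta
+\bigl(2\eta^{-1}d\eta\otimes d\eta-\nabla^2\eta\bigr)\Psi .
\]
By Lemma~\ref{lem:compare}, the two curvature norms of $Y$ are at most $K+C'/L$ and
$K_*+C'/L$, where $C'$ does not depend on $L$ or $\eta_0$. We now fix a large $L$.

\textit{Step 3 \enspace Doubling.}
Choose a regular value $\ell>2L$ of $w$. Choose a smooth function $\zeta\leq1$ that
equals $1$ on $(-\infty,2L]$, is positive before $\ell$ and negative after $\ell$,
and has $\zeta'(\ell)<0$. Then
\[
M=\{(\theta,y)\in\Theta\times\R\mid y^2=\zeta(w(\theta))\}
\]
is a smooth closed $d$-manifold, and
\[
X(\theta,y)=\bigl(Y(\theta),(1+y)/\eta_0\bigr)
\]
immerses it in the nonnegative cone of $L^2(\mu)\oplus\R$. Over $\{w<2L\}$ we have
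$y=\pm1$, so $X$ is locally a translate of $Y$. Over the compact remainder, $X$
agrees to all orders with $\eta_0^{-1}(\Psi,1+y)$. This is a dilation of an
immersion that does not depend on $\eta_0$, so its curvature tends to zero with
$\eta_0$. We fix $\eta_0$ so small that $|A|\leq\varepsilon$ there. At a point with
$w\leq L$ and $y=-1$, we have $\|X\|=1$.

\textit{Step 4 \enspace Finitely many coordinates.}
Regard $L^2(\mu)\oplus\R$ as an $L^2$ space with one more atom. For a finite family
of disjoint sets of finite positive measure, consider the orthogonal projection on
the span of their indicators. It preserves nonnegativity, and its range is
isometric to $\R^N$ in such a way that nonnegative functions form the closed
orthant. Simple functions are dense, so such projections approximate the identity
uniformly on any compact set. In particular they approximate $X$ in $C^2(M)$.
Compose $X$ with a sufficiently accurate projection, and translate the result
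slightly into the open orthant.
\end{proof}

\end{document}
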